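# Optimal Risk Bounds for Deep Learning from Covertly Corrupted Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight-decay networks with robust loss functions satisfy root-$n$ risk bounds even when entries of their inputs are replaced by outliers. But these bounds concern test inputs that are corrupted in the same way. We ask how well one can predict from *clean* inputs after training on such data, when neither the positions nor the distribution of the outliers is known. We consider high-dimensional inputs whose entries are independent, have known distributions with $p>2$ moments, and are corrupted with a known probability $c\le1/2$. The optimal excess risk is of order $c^{1/2-1/p}/\sqrt{\log n}$ for the absolute-deviation loss. For the Huber, Cauchy, and Tukey losses, it is of order $c^{1/2-1/p}/\log n$ up to a factor $\log\log n$. These rates are the same for shallow and deep networks.

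## 1 Introduction

Errors in large data sets often affect single entries rather than entire samples. If each of $d$ entries is corrupted independently with probability $c$, only a fraction $(1-c)^d$ of the samples remains intact, so that methods that discount a minority of bad samples do not apply (Alqallaf et al., 2009). Regression under such cellwise corruption has been studied mainly in linear models (Raymaekers and Rousseeuw, 2023). Werner (2022) examines it for neural networks by simulation.

Most theory for robust deep learning concerns flawed outputs (Fan et al., 2024; Ding et al., 2025). An exception is Lederer (2020), who bounds the risk of weight-decay networks with Lipschitz-continuous losses and applies the bound to Gaussian inputs with log-normal cellwise corruptions. He obtains the rate $\sqrt{d/n}$ at every corruption level. But the risk in that example is an expectation over corrupted inputs. This raises a question: *can the same data teach a network to predict from clean inputs, and if so, how quickly?*

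Work on related models does not answer this question. Ma et al. (2025) treat deep learning with missing entries, where the affected positions are visible and the test inputs are incomplete as well. For linear prediction from noisy or incomplete inputs, there are bias corrections (Loh and Wainwright, 2012; *Learning with Erasures*, 2027) and impossibility results (Bullins et al., 2016). Bshouty et al. (2003) learn Boolean functions under attribute noise of known distribution by rescaling Fourier coefficients. Additive errors of known Gaussian distribution lead to the logarithmic rates of deconvolution (Carroll and Hall, 1988; Fan and Truong, 1993).

In this paper, we answer the question for deep networks, possibly nonconvex losses, and unmarked corruptions of unknown and arbitrary distribution. Consistent learning is possible at every corruption level, but in high dimensions, the rates are logarithmic. For the absolute-deviation loss, our bounds match in the sample size, the corruption level, and the size of the weights. Smooth robust losses essentially square the dependence on the sample size. Our bounds also show that concealed corruptions can be strictly more harmful than missing entries.

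**Outline of the paper.** Section 2 contains a bound on the clean risk for general function classes. Section 3 applies it to weight decay, improves it for smooth losses, and gives lower bounds. Section 4 contains the proofs, and Section 5 describes what remains open.

## 2 General Risk Bound

We begin with the data. The clean pair $(y,x)\in\mathbb R\times\mathbb R^d$ has independent, centered entries $x_1,\dots,x_d$ with known distributions, and
$$E|x_j|^p\le\sigma^p\qquad\text{for some }p>2\text{ and all }j .$$
The conditional distribution of $y$ given $x$ is arbitrary. The corrupted input $\tilde x$ keeps each entry with probability $q:=1-c$ and otherwise replaces it by a draw from a distribution $P_j^{\rm cor}$. These decisions and draws are independent of each other and of $(y,x)$. The level $c\in(0,1)$ is known, while the $P_j^{\rm cor}$ are unknown and unrestricted. We observe $n$ independent copies of $(y,\tilde x)$.

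The loss $h:\mathbb R\to\mathbb R$ is $c_h$-Lipschitz and satisfies $h(0)=0$. The *clean risk* and the *excess risk* over a class $\mathcal F$ are
$$\mathcal R(f):=E\bigl[h(y-f(x))-h(y)\bigr]\qquad\text{and}\qquad \mathcal E(f):=\mathcal R(f)-\inf_{g\in\mathcal F}\mathcal R(g).$$
Subtracting $h(y)$ makes moment conditions on $y$ unnecessary. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $p$.

**Definition 1 (Complexity measures).** The class $\mathcal F$ has *scale* $B>0$ if every $f\in\mathcal F$ can be written as $f(x)=\Phi(Wx)$ with a matrix $W$ of Frobenius norm at most $B$ and a 1-Lipschitz function $\Phi$ with $\Phi(0)=0$. The *size of the corruption* is then
$$s:=B\sigma c^{1/2-1/p}.$$
The *entropy* $H(\varepsilon)$ is the logarithm of the smallest size of a subset of $\mathcal F$ that approximates every $f\in\mathcal F$ within $\varepsilon B\sigma$ in $L^2(x)$.

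Every such $f$ satisfies $Ef(x)^2\le B^2\sigma^2$. Our general result is as follows.

**Theorem 2 (General risk bound).** *For every integer $K\ge2$, every $\varepsilon\in(0,1]$, and every $t\in(0,1/2)$, there is an estimator $\hat f\in\mathcal F$, not depending on the $P_j^{\rm cor}$, such that with probability at least $1-t$,*
$$\mathcal E(\hat f)\lesssim\frac{c_hs}{\sqrt K}+c_hB\sigma\left(\varepsilon+\Bigl(\frac7q\Bigr)^{2K}\sqrt{\frac{H(\varepsilon)+\log(1/t)}{\varepsilon cn}}\right).$$

The parameter $K$ determines how much of the corruption is undone: the bias decreases polynomially in $K$, while the variance increases exponentially.

The estimator replaces the level sets of each candidate $f$ by polynomials in the binary digits of the rank-transformed inputs. Such polynomials can be estimated without bias whatever the corruptions are. The usual dimension-free approximation in $L^1$ smooths and then truncates, which loses a logarithm in the degree (Feldman et al., 2020; Pesenti et al., 2026). We avoid this loss by writing each piece of a multiscale decomposition as a product of two factors and approximating both factors in $L^2$.

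## 3 Guarantees for Deep Learning with Corrupted Inputs

We now take $\mathcal F$ to be the weight-decay class of Lederer (2020). It consists of the networks
$$f(x)=\Theta^l\bigl(\Theta^{l-1}\cdots(\Theta^0x)_+\cdots\bigr)_+\qquad\text{with}\qquad\max_j\|\Theta^j\|_{\rm F}\le b,$$
where $(\cdot)_+$ is the entrywise ReLU and the $l\ge1$ hidden layers have arbitrary fixed widths. The choice $W=b^l\Theta^0$ shows that the class has scale $B=b^{l+1}$.

**Theorem 3 (Deep learning with corrupted inputs).** *Let $t\in(0,1/2)$, and suppose that*
$$K:=\left\lfloor\frac{1}{8\log(7/q)}\,\log\frac{c^4n}{(l+1)d+\log(1/t)}\right\rfloor\ge2 .$$
*There is an estimator $\hat f\in\mathcal F$ such that with probability at least $1-t$,*
$$\mathcal E(\hat f)\lesssim\frac{c_hs}{\sqrt K}.$$
*If $h$ has a $c_h'$-Lipschitz derivative, there is an estimator $\hat f\in\mathcal F$ such that with probability at least $1-t$,*
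$$\mathcal E(\hat f)\lesssim(c_hs+c_h's^2)\,\frac{\log K}{K}.$$
*Neither estimator depends on the $P_j^{\rm cor}$.*

The widths do not appear, and for a given $B$, the depth appears only inside a logarithm. The second bound is a second-order result although the networks are not differentiable. It rests on the fact that a ReLU never increases curvature measured in $L^1$.

We next show that these slow rates are unavoidable. We call $h$ a *smooth robust loss* if it is even, has a Lipschitz-continuous derivative, and is bounded below by a positive multiple of $\min\{v^2,1\}$. The Huber, Cauchy, and Tukey losses are examples. We consider two designs.

- **Gaussian design.** The $x_j$ are $\mathcal N(0,\sigma^2)$, and $c$ and the $P_j^{\rm cor}$ are arbitrary. We set $s_0:=B\sigma$ and $K_0:=(\log n)/c$.
- **Sparse design.** We have $c\le1/2$, and $P_j^{\rm cor}$ is the centered normal distribution with $p$th absolute moment $\sigma^p/c$. Each $x_j$ is drawn from this distribution with probability $c$ and is zero otherwise. We set $s_0:=s$ and $K_0:=\log n$.

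**Theorem 4 (Lower bounds).** *There is a constant $a$, depending only on $p$, such that the following holds in both designs if $n\ge a$ and $a(\log n)/c\le d\le n$. Let $\hat f$ be any estimator. It may know the $P_j^{\rm cor}$ and need not belong to $\mathcal F$.*

1. *For $h=|\cdot|$, there is a conditional distribution of $y$ under which $\mathcal E(\hat f)\ge s_0/(a\sqrt{K_0})$ with probability at least $1/4$.*
2. *For every smooth robust loss, there is a constant $a_h$, depending only on $h$ and $p$, with the following property. If $K_0\ge a_hs_0$ and the first hidden layer has width at least $a\sqrt{K_0}$, there is a conditional distribution of $y$ under which $\mathcal E(\hat f)\ge s_0/(a_hK_0)$ with probability at least $1/4$.*

The *minimax excess risk* is the infimum of the bounds on $\mathcal E(\hat f)$ that can be guaranteed with probability $7/8$ throughout the model of Section 2. Theorem 3 and the sparse design give the following answer to our question.

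**Corollary 5 (Optimal rates).** *Suppose that $c\le1/2$, that $n$ is large enough, and that $a(\log n)/c\le d\le c^4\sqrt n/(l+1)$. For the absolute-deviation loss, the minimax excess risk is of exact order*
$$\frac{b^{l+1}\sigma\,c^{1/2-1/p}}{\sqrt{\log n}} .$$
*For a smooth robust loss, $s\le1$, and a first hidden layer of width at least $a\sqrt{\log n}$, it lies between $s/\log n$ and $s\log\log n/\log n$, up to constants that depend on $h$ and $p$.*

The corollary separates concealed corruptions from missing entries. If the corrupted positions were marked, we could fill them with zeros, which changes each network by at most $B\sigma\sqrt c$ in $L^2$. By standard Rademacher bounds, empirical-risk minimization would then have expected clean excess risk $O(c_hB\sigma\sqrt c)$ in the setting of the corollary. This is of smaller order than $s/\sqrt{\log n}$ whenever $c^{2/p}\log n\to0$.

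Polynomial rates remain impossible even if the model is correct and the noise is Gaussian.

**Proposition 6 (Correct model).** *Consider the Gaussian design with $n$ and $d$ as in Theorem 4. Suppose that $n\ge B\sigma$ and that the first hidden layer has width at least $aK_0$. For every estimator, there is an $f^*\in\mathcal F$ such that, if $y-f^*(x)$ is standard normal and independent of $x$, then $E_x|\hat f(x)-f^*(x)|\ge B\sigma/(aK_0^2)$ with probability at least $1/4$.*

**Example (Gaussian inputs with log-normal corruptions).** We return to the example of Lederer (2020), with fixed $c\in(0,1)$, $\sigma$, $b$, and $l$, sufficiently wide networks, and $\log n\ll d\le\sqrt n$. His bound for corrupted test inputs is of order $\sqrt{d/n}$. For clean test inputs, Theorems 3 and 4 give the optimal rate $(\log n)^{-1/2}$ for the absolute-deviation loss and $(\log n)^{-1+o(1)}$ for the Huber, Cauchy, and Tukey losses. The log-normal distribution plays no role: the same rates hold for every corruption distribution, from a point mass at zero to a distribution without moments.

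## 4 Proofs

### 4.1 Proof of Theorem 2

We express the risk through level sets, replace the level sets by polynomials, and estimate the polynomials without bias.

We first fix coordinates. Let $F_j$ and $Q_j$ be the distribution and quantile functions of $x_j$, and draw $u_j$ uniformly from $[F_j(x_j-),F_j(x_j)]$. Then $u$ is uniform on $[0,1]^d$, and $x_j=Q_j(u_j)$ almost surely (Rüschendorf, 2009). The same transformation of $\tilde x_j$ gives an observable $\tilde u_j$. We couple the two so that $\tilde u_j=u_j$ for clean entries. For corrupted entries, $\tilde u_j$ is an independent draw from an unknown distribution on $[0,1]$.

We read binary digits as signs. For a finite set $A\subset\{1,\dots,d\}\times\{1,2,\dots\}$, the Walsh function $w_A$ is the product, over $(j,r)\in A$, of the $r$th digit of $u_j$. These functions form an orthonormal basis. Let $r_j(A)$ be the largest $r$ with $(j,r)\in A$, or zero if there is none, and set $|A|:=\sum_jr_j(A)$. A *polynomial of weight $k$* is a linear combination of the $w_A$ with $|A|\le k$. The product of two such polynomials has weight $2k$.

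Let $\delta_{j,r}$ be the mean squared change of $x_j$ when all digits of $u_j$ after the $r$th are redrawn. For a matrix $W$ with columns $W_j$, set
$$S^2:=\sum_{j=1}^d\|W_j\|_2^2\sum_{r\ge0}(2r+1)\,\delta_{j,r}.\tag{1}$$

*Step 1:* We first freeze some digits at random, so that the remaining ones carry a variation of only order $s$.

Let $r_0$ be the largest integer $r\ge0$ with $c2^r\le(1-2^{-1/p})/64$, or zero if there is none. Then $2^{-r_0}\lesssim c$. Set $\alpha:=1-2/p$ and $\beta:=1-1/p$. Let $L_1,\dots,L_d\in\{0,\dots,r_0\}$ be independent of each other and of the data, with
$$P(L_j\le r)=2^{-\beta(r_0-r)}\qquad\text{for }0\le r\le r_0 .$$
A *box* is a value of $L$ together with the first $L_j$ digits of each $u_j$. There are finitely many boxes. Conditionally on a box, the remaining digits are independent and fair. Polynomials, weights, and (1) therefore make sense on each box, with digits counted from position $L_j+1$. We write $S_{\rm box}$ for this version of (1) and claim that
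$$E S_{\rm box}^2\lesssim s^2\qquad\text{if }\|W\|_{\rm F}\le B.\tag{2}$$

Clip the monotone function $Q_j$ at $\pm M$. The oscillations of the clipped function on the $2^r$ dyadic intervals sum to at most $2M$, and the remainder has second moment at most $\sigma^pM^{2-p}$. With $M=\sigma2^{r/p}$, this gives
$$\delta_{j,r}\lesssim M^22^{-r}+\sigma^pM^{2-p}\lesssim\sigma^22^{-\alpha r}.$$
The box version of $\delta_{j,r}$ has mean $E\delta_{j,L_j+r}$. Moreover,
$$E2^{-\alpha L_j}\le2^{-\alpha r_0}\sum_{k\ge0}2^{-k/p}\lesssim c^\alpha .$$
Summing over $j$ and $r$ proves (2).

*Step 2:* We next estimate polynomials. Let $G=G(L,u)$ be a polynomial of weight $k$ on every box, and let $m:=\lceil1/c\rceil$. We construct a statistic $U[G]$, linear in $G$, from $\tilde u$ and $m$ further observed inputs $\tilde u^1,\dots,\tilde u^m$, such that
$$E\bigl[U[G]\mid y,u\bigr]=E[G\mid u]\qquad\text{and}\qquad E\,U[G]^2\le(4/q)^{2k}\,EG^2 .\tag{3}$$

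For a bounded function $g$ on $[0,1]$ with integral zero, set
$$U_j[g]:=\frac1q\Bigl(g(\tilde u_j)-\frac1m\sum_{i=1}^mg(\tilde u_j^i)\Bigr),\qquad U_j[1]:=1 .$$
The unknown distribution contributes equally to the means of the two terms, so that $E[U_j[g]\mid y,u]=g(u_j)$. Define $U[w_A]$ by applying $U_j$ to the $j$th factor of $w_A$ and multiplying over $j$. Extend $U$ linearly, and set $U[G]:=U[E[G\mid u]]$. The factors are independent across $j$, both unconditionally and given $(y,u)$. This proves the first part of (3).

For the second part, consider first a polynomial $g$ in one coordinate with integral zero. Let $g_r$ collect its Walsh terms with highest digit $r$. There are at most $2^{r-1}$ of them, so that $\|g_r\|_\infty^2\le2^{r-1}\|g_r\|_2^2$. Set
$$\theta_r:=2^{-\beta(r_0-r)}/16\quad\text{for }1\le r\le r_0,\qquad\theta_r:=4^{r-r_0}\quad\text{for }r>r_0 .$$
The definition of $r_0$ gives $\sum_{r\ge1}c2^{r-1}/\theta_r\le1/8+1/2$. The Cauchy–Schwarz inequality then yields $c\|g\|_\infty^2\le\sum_r\theta_r\|g_r\|_2^2$, and therefore
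$$E\,U_j[g]^2=\frac{1+1/m}{q^2}\operatorname{Var}g(\tilde u_j)\le\frac{1+c}{q^2}\sum_{r\ge1}(1+\theta_r)\|g_r\|_2^2 .$$

With $\pi_r:=E(q/4)^{2(r-L_j)_+}$, we have $(1+c)(1+\theta_r)/q^2\le1/\pi_r$, as two cases show.

- If $1\le r\le r_0$, then $(1+c)/q^2\le1+4c\le1+\theta_r$. Since $P(L_j<r)\ge8\theta_r$, we also have $\pi_r\le1-4\theta_r\le(1+\theta_r)^{-2}$.
- If $r>r_0$, then $1/\pi_r\ge(16/q^2)^{r-r_0}\ge2(1+\theta_r)/q^2$.

Furthermore, $U_j[g]$ is orthogonal to $U_j[1]$, and $\pi_0=1$. The Gram matrix of $U_j$ in the Walsh basis is thus dominated by the diagonal matrix with entries $1/\pi_r$. Tensor products preserve the order of positive semidefinite matrices. Writing $G=\sum_AG_A(L)w_A(u)$, we obtain
$$E\,U[G]^2\le\sum_A\frac{(EG_A(L))^2}{\prod_j\pi_{r_j(A)}} .$$
The coefficient $G_A(L)$ vanishes unless $\sum_j(r_j(A)-L_j)_+\le k$. By Markov's inequality, this event has probability at most $(4/q)^{2k}\prod_j\pi_{r_j(A)}$. The Cauchy–Schwarz inequality now gives (3).

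*Step 3:* We then estimate the risk of a single $f\in\mathcal F$.

With $J_v:=1\{f(x)>v\}-1\{0>v\}$, we have
$$h(y-f(x))-h(y)=-\int h'(y-v)J_v\,dv\qquad\text{and}\qquad\int J_v^2\,dv=|f(x)| .$$
Apply part (i) of Lemma 7 in Section 4.2 on each box, and average with (2). This gives functions $G_v$, of weight $2K$ on every box, with
$$E\int|J_v-G_v|\,dv\lesssim\frac s{\sqrt K}\qquad\text{and}\qquad E\int G_v^2\,dv\lesssim9^KB\sigma .$$
Our statistic is
$$V_f:=-\int_{|v|\le B\sigma/\varepsilon}h'(y-v)\,U[G_v]\,dv .$$
The omitted range satisfies $E\int_{|v|>B\sigma/\varepsilon}|J_v|\,dv=E(|f(x)|-B\sigma/\varepsilon)_+\le\varepsilon B\sigma$. Since $L$ is independent of $(y,u)$, Display (3) and the Cauchy–Schwarz inequality in $v$ yield
$$|EV_f-\mathcal R(f)|\lesssim\frac{c_hs}{\sqrt K}+c_h\varepsilon B\sigma,\qquad\sqrt{EV_f^2}\lesssim\frac{c_hB\sigma}{\sqrt\varepsilon}\Bigl(\frac7q\Bigr)^{2K}.\tag{4}$$

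*Step 4:* We finally minimize over a net.

Take a subset of $\mathcal F$ that attains $H(\varepsilon)$. The sample provides $\lfloor n/(m+1)\rfloor$ independent copies of each $V_f$, where $m+1\le3/c$. Split the copies into $\lceil8(H(\varepsilon)+\log(1/t))\rceil$ blocks of the largest possible common size $m'$. If $m'=0$, the theorem follows from the trivial bound $\mathcal E(f)\le2c_hB\sigma$ for all $f\in\mathcal F$.

Otherwise, the median of the block means is within $2\sqrt{EV_f^2/m'}$ of $EV_f$ with probability at least $1-te^{-H(\varepsilon)}$ (Lugosi and Mendelson, 2019, Theorem 2). Let $\hat f$ minimize this median over the net. The net contains a function with excess risk at most $c_h\varepsilon B\sigma$, so that a union bound and (4) complete the proof. ∎

### 4.2 An Auxiliary Result

Set $\tau:=2(\log K)/K$, and define $T$ by $Tw_A:=e^{-\tau|A|}w_A$. This is a Markov operator that preserves the uniform distribution. Indeed, $Tg(u)=E[g(u')\mid u]$, where each $u_j'$ keeps a random number of leading digits of $u_j$, at least $r$ of them with probability $e^{-\tau r}$, and redraws the others.

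**Lemma 7 (Approximation of level sets).** *Let $u$ be uniform on $[0,1]^d$, let $x_j$ be a square-integrable function of $u_j$, and let $f=\Phi(Wx)$ with a 1-Lipschitz $\Phi$. Suppose that $S$ in (1) is finite and that $K\ge2$. Set $J_v:=1\{f>v\}-1\{0>v\}$. There are polynomials, measurable in $v$, of the following two kinds:*

*(i) $G_v$ of weight $2K$ with $E\int|J_v-G_v|\,dv\lesssim S/\sqrt K$ and $E\int|J_v-G_v|^2\,dv\lesssim9^KS$;*

*(ii) $G_v$ of weight $K$ with $E\int\bigl(|TJ_v-G_v|+|TJ_v-G_v|^2\bigr)\,dv\lesssim S/K$.*

**Proof.** If $S=0$, then $f$ is constant. Otherwise, we rescale to $S=1$. Then $\operatorname{Var}f\le E\|W(x-Ex)\|_2^2\le1$. Let $\mu:=Ef$, and let $\Pi$ be the orthogonal projection onto the polynomials of weight $K$.

*Step 1:* We first consider a twice continuously differentiable map $\Gamma$ into a Hilbert space whose first two derivatives have operator norms at most $\lambda_1$ and $\lambda_2$. We show that
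$$E\|(I-\Pi)\Gamma(Wx)\|^2\le(\lambda_1^2+\lambda_2^2)/K^2 .\tag{5}$$

For $r\ge0$, let $\Delta_{j,r}$ be the identity minus the average over the digits of $u_j$ after the $r$th. These are commuting projections, and $\sum_{j,r}\Delta_{j,r}w_A=|A|w_A$. The left-hand side of (5) is therefore at most
$$K^{-2}\sum_{j,r,j',r'}E\|\Delta_{j,r}\Delta_{j',r'}\Gamma(Wx)\|^2 .$$
For $j=j'$, the product of the projections is $\Delta_{j,\max\{r,r'\}}$, and Jensen's inequality bounds the term by $\lambda_1^2\|W_j\|_2^2\delta_{j,\max\{r,r'\}}$. For $j\ne j'$, the product is an average of mixed second differences, and the term is at most $\lambda_2^2\|W_j\|_2^2\|W_{j'}\|_2^2\delta_{j,r}\delta_{j',r'}$. Summation gives (5).

*Step 2:* We next construct, for each $\eta=2^{-i}$ with $i\ge0$, a smooth 1-Lipschitz function $\Phi_i$ with $|\Phi_i-\Phi|\le2\eta$ and $\|\nabla^2\Phi_i\|_{\rm op}\le1/\eta$.

We use the regularization of Lasry and Lions (1986):
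$$\phi(z):=\inf_{z'}\Bigl\{\Phi(z')+\frac{\|z-z'\|_2^2}{4\eta}\Bigr\},\qquad\Psi(z):=\sup_{z'}\Bigl\{\phi(z')-\frac{\|z-z'\|_2^2}{2\eta}\Bigr\}.$$
Both functions are 1-Lipschitz, and $\Phi-\eta\le\Psi\le\Phi+\eta/2$. The function $\Psi(z)+\|z\|_2^2/(2\eta)$ is convex as a supremum of affine functions. The function $\Psi(z)-\|z\|_2^2/(2\eta)$ is concave as the supremum over $z'$ of the jointly concave function $\phi(z')-\|z'\|_2^2/(4\eta)-\|z'-2z\|_2^2/(4\eta)$. Mollifying $\Psi$ at radius $\eta$ gives $\Phi_i$.

*Step 3:* We now prove (i).

Fix smooth functions $\chi,\zeta:\mathbb R\to[0,1]$ such that $\chi=0$ on $(-\infty,-1]$, $\chi=1$ on $[1,\infty)$, $\zeta=1$ on $[-5,5]$, and $\zeta=0$ outside $[-6,6]$. Set
$$\chi_i(v):=\chi\bigl(2^i(\Phi_i(Wx)-v)\bigr),\qquad Z_i(v):=\zeta\bigl(2^i(\Phi_i(Wx)-v)\bigr),\qquad D_i:=\chi_{i+1}-\chi_i .$$
We have $\chi_i(v)=1\{f>v\}$ unless $|f-v|\le3\cdot2^{-i}$. Consequently, $D_i=D_iZ_i$.

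Regard $D_i$ and $Z_i$ as functions of $Wx$ with values in $L^2(dv)$. Their norms are $\lesssim2^{-i/2}$, and their first two derivatives are $\lesssim2^{3i/2}$. The identity
$$D_i-(\Pi D_i)(\Pi Z_i)=(D_i-\Pi D_i)Z_i+(\Pi D_i)(Z_i-\Pi Z_i),$$
the Cauchy–Schwarz inequality, and (5) give
$$E\int|D_i-(\Pi D_i)(\Pi Z_i)|\,dv\lesssim2^i/K .\tag{6}$$

For the coarsest scale, set $G_v^0:=\Pi\chi_0(v)$ if $|v-\mu|\le K+3$, and $G_v^0:=1\{v<\mu\}$ otherwise. By (5),
$$E\int|\chi_0(v)-G_v^0|\,dv\lesssim\sqrt K/K+E(|f-\mu|-K)_+\lesssim1/\sqrt K,$$
and the integral of the squared difference is $\lesssim1$.

Let $i_*$ be the largest integer with $4^{i_*}\le K$, and define
$$G_v:=G_v^0+\sum_{i<i_*}(\Pi D_i(v))(\Pi Z_i(v))-1\{0>v\}.$$
The errors in (6) sum to $\lesssim1/\sqrt K$, and $\int|1\{f>v\}-\chi_{i_*}(v)|\,dv\lesssim1/\sqrt K$. This proves the first bound in (i).

A polynomial $g$ of weight $K$ has degree at most $K$ in the digits. Bonami's inequality thus gives $\|g\|_4\le3^{K/2}\|g\|_2$ (O'Donnell, 2014, Chapter 9). Since $0\le Z_i\le1$,
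$$E\int(\Pi D_i)^2(\Pi Z_i)^2\,dv\le9^KE\int D_i^2\,dv\lesssim9^K2^{-i}.$$
The triangle inequality yields the second bound in (i).

*Step 4:* We finally prove (ii) by smoothing and truncating, as in Feldman et al. (2020).

Set $G_v:=\Pi TJ_v$ if $|v-\mu|\le K$, and $G_v:=1\{v<\mu\}-1\{0>v\}$ otherwise. In the first range, $\|TJ_v-G_v\|_2\le e^{-\tau K}=K^{-2}$. In the second range, $|TJ_v-G_v|\le1$, and its expected integral is at most $E(|f-\mu|-K)_+\le1/K$. ∎

### 4.3 Proof of Theorem 3

*Step 1:* We first bound the entropy and derive the first inequality.

Golowich et al. (2020, Theorem 1) and Jensen's inequality show that for independent Rademacher signs $\epsilon_i$, independent copies $x^i$ of $x$, and every $N$,
$$E\sup_{f\in\mathcal F}\frac1{\sqrt N}\sum_{i=1}^N\epsilon_if(x^i)\le3B\sigma\sqrt{(l+1)d}.$$
Restrict the supremum to a finite $\varepsilon B\sigma$-separated set, and let $N\to\infty$. By the central limit theorem and uniform integrability, the same bound holds for the centered Gaussian process with covariance $E[f(x)g(x)]$. Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18) then gives $H(\varepsilon)\lesssim(l+1)d/\varepsilon^2$.

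Take $\varepsilon:=\sqrt c/K$. By the definition of $K$, the large parenthesis in Theorem 2 is
$$\lesssim\sqrt c/K+c^{3/4}K^{3/2}(7/q)^{-2K}\lesssim\sqrt c/K .$$
Its contribution is thus $\lesssim c_hs/K$, which proves the first inequality.

*Step 2:* We next show that on every box, every network satisfies
$$\|(T-I)f\|_1\le\tau S_{\rm box}.\tag{7}$$

Since $Tg_+\ge(Tg)_+$, every integrable $g$ satisfies $g_+-Tg_+\le(g-Tg)_+$. Both $g_+-Tg_+$ and $g-Tg$ have mean zero, so that their $L^1$-norms are twice the means of their positive parts. Hence,
$$\|(T-I)g_+\|_1\le\|(T-I)g\|_1 .\tag{8}$$
This is a version of the inequality of Kato (1972). Related one-dimensional facts appear in Savaré (1996) and, for deep networks, in Nakhleh and Nowak (2026).

For each layer, collect the numbers $\|(T-I)g\|_1$ of its preactivations $g$ in a vector. By (8) and the Cauchy–Schwarz inequality, the Euclidean norm of this vector grows by at most a factor $b$ per layer. For the first layer, the variables $(T-I)x_j$ are independent and centered, and their Walsh expansions show that
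$$\|(T-I)x_j\|_2^2\le\tau^2\sum_{r\ge0}(2r+1)\delta_{j,r}.$$
Since $W=b^l\Theta^0$, the first vector has norm at most $\tau S_{\rm box}/b^l$. This proves (7).

*Step 3:* We finally derive the second inequality.

On a box, let $x'$ be the input that corresponds to the redrawn $u'$ in the definition of $T$. The differences $x_j'-x_j$ are independent and centered, and their second moments are $2E[x_j(I-T)x_j]\le\tau\sum_r\delta_{j,r}$. Hence, $E(f(x')-f(x))^2\le\tau S_{\rm box}^2$. Taylor's formula, (7), and (2) give, after averaging over the boxes,
$$E\sup_{y_0\in\mathbb R}\bigl|(T-I)h(y_0-f)\bigr|\lesssim\tau(c_hs+c_h's^2).\tag{9}$$

Now repeat Step 3 of Section 4.1 with $TJ_v$ in place of $J_v$ and with part (ii) of Lemma 7. Because $T$ contracts $L^1$ and $L^2$, the bounds on the omitted range and on $EV_f^2$ remain valid. The approximation error becomes $\lesssim c_hs/K$. The switch from $J_v$ to $TJ_v$ adds a bias of at most (9), where the supremum accounts for the dependence of $y$ on $x$. Step 4 of Section 4.1 with $\varepsilon=\sqrt c/K$ completes the proof. ∎

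### 4.4 Proofs of Theorem 4 and Proposition 6

We use Le Cam's two-point method with high-frequency perturbations, as is customary in deconvolution. We construct two conditional distributions of $y$, indexed by $\pm$, with three properties:

1. A function $f_0$ minimizes $\mathcal R_++\mathcal R_-$ among all measurable functions.
2. There are $f_\pm\in\mathcal F$ with $\mathcal R_\pm(f_\pm)\le\mathcal R_\pm(f_0)-\Delta$.
3. The two distributions of $(y,\tilde x)$ have total-variation distance at most $1/(2n)$.

The first two properties give $\mathcal E_+(\hat f)+\mathcal E_-(\hat f)\ge2\Delta$. By the third, one of the two events $\{\mathcal E_\pm(\hat f)\ge\Delta\}$ has probability at least $1/4$ under its own distribution.

*Step 1:* We first show that the corruption hides high frequencies.

Set $d':=\lfloor d/2\rfloor$ and $\sigma_0^2:=\operatorname{Var}x_1$, so that $B\sigma_0$ is of order $s_0$. Let $z=(z_1,z_2)$ consist of the sums of the $x_j$ over two disjoint blocks of size $d'$, divided by $\sigma_0\sqrt{d'}$. Both coordinates have variance one. Given the set of nonzero entries, they are independent centered Gaussians. By Chebyshev's inequality, their conditional variances lie in $[1/2,2]$ with probability at least $1/2$. The distribution of $z$ therefore dominates a constant multiple of the Lebesgue measure on the unit disk.

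With $\xi:=\sqrt{432K_0}\lesssim\sqrt n$, we claim that
$$E\bigl|E[e^{i\omega^\top z}\mid\tilde x]\bigr|^2\le n^{-12}\qquad\text{for }\|\omega\|_2\ge\xi .\tag{10}$$
The left-hand side is a product of one factor per coordinate, each at most one. By symmetry, we can assume that $\omega_1^2\ge\xi^2/2$.

In the Gaussian design, revealing the corrupted positions only increases the factors. Each factor of the first block is then $q+ce^{-\omega_1^2/d'}$. Their product is at most $\exp(-c\min\{d',\omega_1^2\}/2)$.

In the sparse design, $\tilde x_j$ is nonzero with probability at least $c$, and it is then normally distributed. Given such a value, the events $x_j=\tilde x_j$ and $x_j=0$ each have probability $q/(1+q)\ge1/3$. For independent copies $X,X'$, we have $1-|Ee^{iX}|^2=E[1-\cos(X-X')]$. Each factor of the first block is therefore at most
$$1-\frac{2c}9\bigl(1-e^{-\omega_1^2/(2cd')}\bigr).$$
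Their product is at most $\exp(-\min\{cd',\omega_1^2\}/18)$. In both designs, (10) follows for large $a$.

*Step 2:* We now treat the absolute-deviation loss.

By homogeneity, we can assume that $B\sigma_0=2$. Then $\mathcal F$ contains $\theta(z_1)_+$ for all $\theta\in[0,2]$. Fix a nonzero, real, even Schwartz function $\psi$ whose Fourier transform is nonnegative and supported in $\{1\le|\omega|\le2\}$. Then $\psi(0)>0$. Let $e$ be independent of $x$ with density
$$\nu_\pm:=2(\mp\psi')_+/\|\psi'\|_1 .$$
The two densities are reflections of each other. Under $\nu_+$, we have $\gamma:=P(e>0)-P(e<0)=2\psi(0)/\|\psi'\|_1>0$.

Let $y$ equal $z_1+e/\xi$, $0$, or $2(z_1)_+$ with probabilities $1/2$, $1/4$, and $1/4$. Under the average of the two distributions, $f_0:=(z_1)_+$ is a conditional median. This is Property 1.

For $f_\pm:=(1\pm\eta/\xi)f_0$ with a small constant $\eta>0$, the contributions of the last two values of $y$ to $\mathcal R_\pm(f_\pm)-\mathcal R_\pm(f_0)$ cancel. Hence,
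$$\mathcal R_\pm(f_\pm)-\mathcal R_\pm(f_0)=\frac{E_+\bigl[|e-\eta f_0|-|e|\bigr]}{2\xi}\le\frac{-\gamma\eta Ef_0+\eta^2\|\nu_+\|_\infty}{2\xi}.$$
Since $Ef_0\gtrsim1$, Property 2 holds with $\Delta\gtrsim1/\xi$.

Given $\tilde x$, the difference of the two distributions of $y$ has the density
$$\rho(y)=-E\bigl[\xi\psi'(\xi(y-z_1))\mid\tilde x\bigr]/\|\psi'\|_1 .$$
Plancherel's identity and (10) give $E\int\rho^2\lesssim\xi n^{-12}$. We use the Cauchy–Schwarz inequality on $\{|y|\le n^2\}$ and Chebyshev's inequality on the complement to find $E\int|\rho|\lesssim n^{-4}$. This gives Property 3.

*Step 3:* We next construct a small network that correlates with a hidden signal.

Write $z$ in polar coordinates $(r,\vartheta)$. For an even integer $N$, set
$$g(z):=\frac1N\sum_{k=0}^{N-1}(-1)^{k+1}r\,|\sin(\vartheta-\pi k/N)| .$$
This function changes sign under rotation by $\pi/N$ and is linear between consecutive rays $\vartheta=\pi k/N$. Its value at $(r,\vartheta)=(1,0)$ is $a_N:=\tan(\pi/(2N))/N$, which is of order $N^{-2}$. Consequently,
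$$g(z)=a_Nr\,\frac{\sin(\pi/(2N)-\vartheta)}{\sin(\pi/(2N))}\qquad\text{for }0\le\vartheta\le\pi/N.\tag{11}$$
In particular, $|g|\le a_Nr$, and $g$ has the sign of $\cos(N\vartheta)$.

Set $g_1:=g$ if $l=1$ and $g_1:=g_+$ otherwise. Then $f_\pm:=\pm B\sigma_0g_1/2$ belongs to $\mathcal F$ if the first hidden layer has at least $2N$ neurons. Indeed, each absolute value requires two neurons. We give all $2N$ neurons incoming and outgoing weights of norm $b/\sqrt{2N}$ and use a single neuron in each later layer.

Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and support in $[1/2,1]$, and set $\Lambda_0(z):=\varphi(r)\cos(N\vartheta)$. Display (11) and the density bound of Step 1 give $E[\Lambda_0g_1]\gtrsim a_N$. Fix also a real, even Schwartz function $\kappa$ on $\mathbb R^2$ whose Fourier transform takes values in $[0,1]$ and equals one on the unit disk. With $\kappa_\xi(z):=\xi^2\kappa(\xi z)$, define
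$$\Lambda:=(\Lambda_0-\kappa_\xi*\Lambda_0)/(1+\|\kappa\|_1).$$
Then $|\Lambda|\le1$, and the Fourier transform of $\Lambda$ vanishes on $\{\|\omega\|_2\le\xi\}$.

Rotation by $\pi/N$ changes the sign of $\Lambda_0$ and moves the points of its support along arcs of length at most $\pi/N$. Integrating $\nabla\kappa_\xi$ along these arcs gives
$$\|\kappa_\xi*\Lambda_0\|_\infty\le\frac{\pi}{2N}\|\nabla\kappa_\xi\|_1\lesssim\frac\xi N .$$
We choose $N$ of the order of $\xi$, with $N/\xi$ large enough that
$$E[\Lambda g_1]\gtrsim N^{-2}\qquad\text{and}\qquad Eg_1^2\lesssim N^{-4}.\tag{12}$$
The derivatives of $\Lambda_0$ up to order two are $\lesssim N^2$. By Plancherel's identity and the Cauchy–Schwarz inequality, the Fourier transform of $\Lambda$ thus has $L^1$-norm $\lesssim N^2\lesssim n$. Fourier inversion and (10) then yield
$$E\bigl|E[\Lambda(z)\mid\tilde x]\bigr|\lesssim n^{-5}.\tag{13}$$

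*Step 4:* We now treat smooth robust losses.

Choose $y_0>0$ with $h'(y_0)>0$ and a small $\eta>0$. Under the first distribution, $y=\pm y_0$ with conditional probabilities $\eta(1\pm\Lambda(z))/2$, and $y=0$ otherwise. Under the second distribution, $\Lambda$ is replaced by $-\Lambda$. Property 3 follows from (13).

Under the average distribution, predicting $v$ instead of zero increases the conditional risk by at least
$$(1-\eta)h(v)-\eta\min\{c_h'v^2/2,\,h(y_0)\}.$$
This is nonnegative for all $v$ if $\eta$ is small enough in terms of $h$. Property 1 thus holds with $f_0=0$. Finally, Taylor's formula gives
$$\mathcal R_\pm(f_\pm)\le-\eta h'(y_0)E[\Lambda f_+]+c_h'Ef_+^2/2 .$$
By (12), Property 2 holds with $\Delta=s_0/(a_hK_0)$ if $a_h$ is large and $K_0\ge a_hs_0$. This proves Theorem 4.

*Step 5:* We finally prove Proposition 6.

Let $N$ now be the smallest even integer above $16K_0$. Let $f_+:=B\sigma g_1/2$, and let $f_-$ be its rotation by $\pi/N$. Both functions belong to $\mathcal F$, and $E|f_+-f_-|\gtrsim B\sigma/N^2$ by (11).

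With the standard normal density $\phi$, set $\rho_y:=\phi(y-f_+)-\phi(y-f_-)$. This function of $z$ changes sign under the rotation, so that its angular frequencies are odd multiples of $N$. It is therefore orthogonal to all algebraic polynomials in $z$ of degree less than $N$.

Reveal the corrupted positions, and let $v_1,v_2$ be the corrupted fractions of the two blocks. Conditioning on the clean entries maps the Hermite products of degrees $(i,j)$ to orthogonal functions and multiplies their norms by $(1-v_1)^{i/2}(1-v_2)^{j/2}$. By Chernoff's inequality, $v_1,v_2\ge c/2$ with probability at least $1-2e^{-cd'/8}$. The Cauchy–Schwarz inequality with weight $1+y^2$ gives $\int\|\rho_y\|_2\,dy\lesssim1+B\sigma$. The total-variation distance for one observation is hence
$$\lesssim(1+B\sigma)e^{-cN/4}+e^{-cd'/8}\lesssim n^{-3}.$$
The two-point argument, with the triangle inequality in $L^1(x)$ in place of Properties 1 and 2, completes the proof. ∎

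## 5 Discussion

Robust losses allow weight-decay networks to fit corrupted data at a root-$n$ rate, but recovering a good predictor for clean data is much harder. It is nevertheless possible without locating a single outlier. For a fixed corruption level, the rate is governed by the smoothness of the loss rather than by the depth of the network or the tails of the corruptions.

Our results have limitations. For smooth losses, a factor $\log\log n$ separates the upper and lower bounds, and we do not know which of them is sharp. We have not determined the dependence on $c$ as $c\to1$, nor the exact rate for correct models. Our estimators search over a net and are not computationally efficient.

We also assume independent entries with known distributions and a known corruption level. Some knowledge of $c$ is necessary: if $P_j^{\rm cor}$ is the distribution of $x_j$, then $(y,\tilde x)$ is itself an admissible clean pair. Whether similar rates hold for deep networks with dependent entries is an open question.
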